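# Comparing critical angles in a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger proved that, in a polyhedral cone, all proper critical pairs supported on two prescribed sets of generators form the same angle. This theorem underlies their upper bounds for the cardinality of the angular spectrum. We obtain it from a single inequality, without Gramian matrices or complementarity equations. The inequality holds in any convex cone and yields a stronger conclusion in the polyhedral case: between proper critical pairs, enlarging both supports cannot increase the angle.

*Mathematics Subject Classification:* 52A40, 90C26

## 1. Introduction

This note is self-contained, apart from an appeal to Carathéodory's theorem in Section 3. The proof of the main theorem uses only the definitions that follow.

We work in $\mathbb R^d$ with its standard inner product, and $S_d$ is the unit sphere. The letter $K$ denotes a convex cone containing the origin, and
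$$K^+=\{z\in\mathbb R^d:\ \langle z,x\rangle\ge 0\ \ \forall x\in K\}$$
is its dual cone. The next definition, due to Iusem and Seeger [3, 4], expresses first-order stationarity for the problem of maximizing the angle between two unit vectors of $K$.

**Definition 1.** *A pair $(u,v)$ is a critical pair of $K$ if*
$$u,v\in K\cap S_d,\qquad v-\langle u,v\rangle u\in K^+,\qquad u-\langle u,v\rangle v\in K^+. \tag{1}$$
*Its critical angle is $\theta(u,v)=\arccos\langle u,v\rangle$. The pair and its angle are proper if $|\langle u,v\rangle|<1$. The angular spectrum $\Omega(K)$ is the set of proper critical angles.*

Suppose that $K=\operatorname{cone}\{g^1,\dots,g^p\}$ is polyhedral. For a nonempty set $J\subset\{1,\dots,p\}$, put
$$K_J^\circ=\Big\{\sum_{i\in J}x_ig^i:\ x_i>0\ \ \forall i\in J\Big\}.$$
As in [4], a *configuration* is a pair $(J,L)$ of nonempty index sets. We say that it *carries* the pairs in $K_J^\circ\times K_L^\circ$, as well as their angles. Our purpose is to give a simpler proof of the following result. (Statements of [4] are numbered as in the manuscript version.)

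**Theorem 1** ([4, Theorem 6]). *In a polyhedral cone $K=\operatorname{cone}\{g^1,\dots,g^p\}$, each configuration carries at most one proper critical angle.*

Finiteness of $\Omega(K)$ for polyhedral $K$ goes back to [3], and Theorem 1 turns it into explicit bounds. The proof in [4] first rewrites (1) as a complementarity system for the Gramian matrix of the generators. It then combines four equations involving three submatrices to show that, for two critical pairs carried by the same configuration, the difference of the cosines times a second factor is zero. A separate positivity argument shows that the second factor cannot vanish.

Later work computes critical angles through generalized eigenvalue problems attached to sets of generators [2], and extends the theory to two cones [6] and to cone-constrained singular values [1]. We are not aware of another proof of Theorem 1, or of an earlier statement of Theorem 2 below.

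Our argument proves an inequality between the two angles. We assume that one cosine is smaller than the other, and observe that the smaller cosine can then be substituted in the conditions (1) of *both* pairs. Expanding a difference of squares gives a contradiction. No complementarity equations are needed, and there is no second factor to control.

Two ideas are borrowed. The inclusion $u+v\in K^+$ for a proper critical pair appears in [4, Proposition 1], and we reprove it in one line. Relaxing an eigenvalue relation to an inequality, and comparing one vector with a multiple of another, are classical devices of Perron–Frobenius theory (cf. [7]).

Section 2 contains the proof. Section 3 recovers cardinality estimates of [4] from it. Section 4 gives an application to cones that need not be polyhedral.

## 2. Critical angles and comparison

### 2.1. A comparison principle

**Theorem 2.** *Let $(u,v)$ and $(u',v')$ be critical pairs of a convex cone $K$, with $u\ne v$. If*
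$$u'-\varepsilon u\in K\quad\text{and}\quad v'-\varepsilon v\in K \tag{2}$$
*for some $\varepsilon>0$, then $\theta(u',v')\le\theta(u,v)$.*

*Proof.* Put $\sigma=\langle u,v\rangle$ and $\tau=\langle u',v'\rangle$, and suppose to the contrary that $\tau<\sigma$. Then $-1\le\tau<\sigma<1$.

Adding the last two conditions in (1) gives $(1-\sigma)(u+v)\in K^+$. Thus $v-tu$ and $u-tv$ lie in $K^+$ for $t=-1$ and for $t=\sigma$. By convexity, they also do for $t=\tau$. Since $(u',v')$ is critical, the vectors
$$z=(v'+\varepsilon v)-\tau(u'+\varepsilon u),\qquad w=(u'+\varepsilon u)-\tau(v'+\varepsilon v)$$
are sums of elements of $K^+$. Hence (2) yields
$$
\begin{aligned}
0&\le\langle z,\,u'-\varepsilon u\rangle+\langle w,\,v'-\varepsilon v\rangle\\
&=2(\tau-\varepsilon^2\sigma)-2\tau(1-\varepsilon^2)\\
&=2\varepsilon^2(\tau-\sigma)<0,
\end{aligned}
$$
where the terms linear in $\varepsilon$ cancel by symmetry of the inner product. This is a contradiction. $\square$

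### 2.2. The polyhedral case

*Proof of Theorem 1.* Let $(u,v)$ and $(u',v')$ be proper critical pairs in $K_J^\circ\times K_L^\circ$. For small $\varepsilon>0$, the coefficients of $u'-\varepsilon u$ on $J$ and of $v'-\varepsilon v$ on $L$ remain positive, so (2) holds. Theorem 2 gives $\theta(u',v')\le\theta(u,v)$. Exchanging the two pairs gives equality. $\square$

No independence, minimality or normalization of the generators was used. Moreover, (2) still holds for small $\varepsilon$ when $u'$ and $v'$ involve additional generators. We therefore have the following strengthening of Theorem 1.

**Corollary 1.** *Let $K=\operatorname{cone}\{g^1,\dots,g^p\}$, and suppose that $(J,L)$ and $(J',L')$ carry proper critical angles $\theta$ and $\theta'$, respectively. If $J\subset J'$ and $L\subset L'$, then $\theta'\le\theta$.*

The inequality can be strict, as the next example shows.

*Example 1.* Let $K\subset\mathbb R^3$ be generated by unit vectors $g^1,g^2,g^3$ whose pairwise inner products equal $1/2$. The pair $(g^1,g^2)$ is critical, because $g^2-\frac12g^1$ and $g^1-\frac12g^2$ have nonnegative inner products with all three generators. The same is true of $g^2+g^3-g^1$ and $g^1-\frac13(g^2+g^3)$, so $\big(g^1,(g^2+g^3)/\sqrt3\big)$ is critical too. Passing from $(\{1\},\{2\})$ to $(\{1\},\{2,3\})$ lowers the angle from $\pi/3$ to $\arccos(1/\sqrt3)$.

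Theorem 1 asserts uniqueness of the angle only. After its proof, the manuscript of [4] conjectures that the critical pair is also unique when the angle differs from $\pi/2$. A Cartesian product shows that this can fail.

*Example 2.* Let $a,b\in\mathbb R^2$ be unit vectors with $\sigma=\langle a,b\rangle\in\,]-1,1[$. Let $K\subset\mathbb R^2\times\mathbb R^2$ be generated by $(a,0),(0,a),(b,0),(0,b)$, in this order. For $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, take
$$u=(\alpha a,\beta a),\qquad v=(\alpha b,\beta b).$$
These are unit vectors with $\langle u,v\rangle=\sigma$. The inner products of $v-\sigma u$ with the generators are $0,\ 0,\ \alpha(1-\sigma^2),\ \beta(1-\sigma^2)$. Hence $v-\sigma u\in K^+$, and symmetrically $u-\sigma v\in K^+$. The configuration $(\{1,2\},\{3,4\})$ thus carries a continuum of critical pairs, whose common angle can be prescribed anywhere in $]0,\pi[$.

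## 3. Cardinality of angular spectra

In this section $K=\operatorname{cone}\{g^1,\dots,g^p\}$, with nonzero generators, and $n$ is the dimension of $\operatorname{span}(K)$. The cone is *acute* if $\langle g^i,g^j\rangle\ge0$ for all $i,j$. The restrictions on configurations below, and the counting based on them, come from [4, Section 4]. We include short proofs to complete the passage from Theorem 1 to the bounds.

### 3.1. Restrictions on configurations

**Proposition 1.** *Let $(u,v)\in K_J^\circ\times K_L^\circ$ be a proper critical pair. Then:*

*(a) neither of $J$ and $L$ contains the other;*

*(b) if $K$ is acute, then $J\cap L=\emptyset$;*

*(c) the pair is also carried by a configuration whose two sets have at most $n-1$ elements each.*

*Proof.* Put $\sigma=\langle u,v\rangle$. The vector $v-\sigma u$ belongs to $K^+$ and is orthogonal to $u$, which is a positive combination of the $g^i$ with $i\in J$. This and the symmetric statement give
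$$\langle v-\sigma u,g^i\rangle=0\quad(i\in J),\qquad \langle u-\sigma v,g^i\rangle=0\quad(i\in L). \tag{3}$$

(a) If $J\subset L$, then (3) gives $0=\langle u-\sigma v,u\rangle=1-\sigma^2$, contrary to properness. The case $L\subset J$ is symmetric.

(b) If $i\in J\cap L$, adding the two equalities in (3) gives $\langle u+v,g^i\rangle=0$. In an acute cone this inner product is positive, since $g^i$ occurs in $u+v$ with a positive coefficient.

(c) By (3), the $g^i$ with $i\in J$ are orthogonal to the nonzero vector $v-\sigma u\in\operatorname{span}(K)$. They therefore span a space of dimension at most $n-1$. Carathéodory's theorem for cones [5, Section 17] states that a nonzero nonnegative combination of vectors is a positive combination of a linearly independent subfamily. Apply it to $u$, and argue in the same way for $v$. $\square$

### 3.2. Upper bounds

**Corollary 2.** *A polyhedral cone $K$ with $p$ generators, spanning a space of dimension $n$, satisfies*
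$$\operatorname{card}\Omega(K)\le 2^{p-1}(2^p+1)-3^p$$
*and*
$$\operatorname{card}\Omega(K)\le\binom N2,\qquad\text{where } N=\sum_{j=1}^{n-1}\binom pj .$$
*If $K$ is acute, then also*
$$\operatorname{card}\Omega(K)\le\tfrac12(3^p+1)-2^p.$$

*Proof.* Every proper critical pair is carried by some configuration, and $(J,L)$ and $(L,J)$ carry the same critical angles. By Theorem 1, it is enough to count the unordered pairs $\{J,L\}$ allowed by Proposition 1.

There are $4^p-2\cdot3^p+2^p$ ordered pairs of subsets in which neither set contains the other. Halving this number gives the first bound. By (a) and (c), we may take $J$ and $L$ to be distinct members of the family of $N$ nonempty sets of size at most $n-1$, which gives the second. Finally, there are $3^p-2\cdot2^p+1$ ordered pairs of nonempty disjoint subsets, and halving gives the third. $\square$

For fixed $n\ge2$, the second bound is a polynomial in $p$ of degree $2(n-1)$. This recovers the polynomial growth principle of [4].

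## 4. An application beyond polyhedral cones

Theorem 2 makes no reference to generators, so Theorem 1 has a counterpart for every convex cone. We write $\operatorname{ri}$ for the relative interior.

**Corollary 3.** *Let $F$ and $G$ be convex subcones of a convex cone $K\subset\mathbb R^d$, for instance two faces. Suppose that $\operatorname{ri}(F)\times\operatorname{ri}(G)$ contains a proper critical pair $(u',v')$ of $K$. Then $\theta(u',v')$ is the smallest angle formed by a proper critical pair of $K$ lying in $F\times G$. In particular, all proper critical pairs of $K$ in $\operatorname{ri}(F)\times\operatorname{ri}(G)$ form the same angle.*

*Proof.* Let $(u,v)\in F\times G$ be a proper critical pair of $K$. The affine hull of a convex cone is its linear span, so $u'-\varepsilon u\in F$ and $v'-\varepsilon v\in G$ for small $\varepsilon>0$. Theorem 2 gives $\theta(u',v')\le\theta(u,v)$. $\square$
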